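# THE MINIMAX RATE FOR THE ERROR VARIANCE IN QUANTILE REGRESSION WITH A MISMEASURED DEPENDENT VARIABLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical error in the dependent variable of a linear quantile regression can be separated from the signal without repeated measurements. We determine how fast its variance can be estimated. We assume that the regressors are bounded, that one of them is continuously distributed, that the error is subexponential, and that the coefficient functions lie in a $C^s$ ball with derivatives bounded away from zero. For $s\ge2$ the minimax rate is $(\log\log n/\log n)^{4s}$. For $1\le s<2$ this rate is attained and its exponent cannot be raised. Our estimator uses neither $s$ nor the error distribution, while the lower bound holds even for normal errors and known slopes. With normal errors, any given estimator has a polynomial rate on at most a meagre set of parameter values, and the efficient Fisher information for the variance vanishes outside a meagre set.

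**Keywords:** Measurement Error, Quantile Regression, Minimax Rates, Markov Inequalities

## 1. Introduction

Some of the dispersion in reported wages is real and some is reporting error. Hausman, Luo and Palmer (2016, henceforth HLP; see also Hausman, Liu, Luo and Palmer, 2021) show that a linear model for all conditional quantiles identifies the two parts separately. In this paper we ask how accurately a sample of size $n$ can make the separation, that is, how well the error variance $\sigma^2$ can be estimated.

Existing results suggest that this is the easy part of the problem. With normal errors HLP obtain only a logarithmic rate for the coefficient functions, but their Lemma 4 gives the rate $n^{-1/4}$ for the parameters of the error distribution. That lemma allows normal errors and rests on a local identification condition, C5.[1]

We show that the rate for $\sigma^2$ is logarithmic too, and we find it. Let $\rho_n=\log\log n/\log n$. Suppose the regressors are bounded and one is continuous, the error is subexponential, and the coefficient functions have smoothness $s$ and derivatives bounded away from zero. Then an explicit estimator converges at rate $\rho_n^{4s}$ without knowledge of the error distribution. Knowing that the error is normal, and knowing every slope function, improves this by at most a constant factor when $s\ge2$. It does not improve the exponent when $1\le s<2$.

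The lower bound is more than a worst case. With normal errors, every estimator fails to have a polynomial rate at a topologically generic parameter value, even among $C^\infty$ coefficient functions. This is consistent with Lemma 4 of HLP because, as we show, C5 holds only on a meagre set. Their rate cannot hold uniformly even on that set.

The closest earlier result is due to Kotekal (2024). He proves that without regressors the minimax rate for the variance of normal noise added to a bounded signal is $\rho_n$.[2] The quantile model raises this rate to the power $4s$. Intuitively, the data reveal moments up to order $k\approx1/\rho_n$. A continuous regressor splits them into about $k^2$ mixed moments of the intercept and a slope, which can resolve the coefficient curve down to scale $k^{-2}$. An oscillation at that scale has amplitude at most of order $k^{-2s}$, and so accounts for a variance of order $k^{-4s}$.

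The difficulty is to show that an admissible oscillation can imitate that much normal noise. Standard moment-matching constructions are free to choose mixing weights, including exponentially small ones. Here the rank is uniform and the coefficient functions have bounded derivatives, so that freedom is absent. We instead construct curves on which bivariate polynomials obey Markov inequalities, and show that on such a curve added noise can be exchanged for a small deformation.[3]

Section 2 gives the model. Section 3 constructs the estimator, Section 4 states the lower bounds, and Section 5 studies the Fisher information. Section 6 concludes, and proofs are in the Appendix.

*Notation:* The norm $\|h\|_{C^s}$ is the largest of $\|h^{(j)}\|_\infty$, $j\le\lfloor s\rfloor$, and, for noninteger $s$, the Hölder constant of $h^{(\lfloor s\rfloor)}$ of order $s-\lfloor s\rfloor$. The variable $Z$ is standard normal, $\phi_\sigma$ is the $\mathcal N(0,\sigma^2)$ density, and $\mathrm{He}_j$ are the monic Hermite polynomials. Coordinate vectors are $e_0,\dots,e_d$. Constants $c,C>0$ may change from line to line and never depend on $n$ or $k$. A set is meagre if it is a countable union of nowhere dense sets.

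[1] The $\sqrt n$ rate in Theorem 2 of HLP requires a discontinuity condition that excludes normal errors. Likewise, Su (2026) assumes ordinary smooth errors for the rates in an extension to endogenous regressors. Our lower bounds do not concern such errors. They do cover the normal mixtures used in HLP's application.

[2] Logarithmic rates for an unknown noise scale go back to Matias (2002) and Butucea and Matias (2005). Gassiat, Le Corff and Lehéricy (2022) obtain powers of $\rho_n$ for multivariate density deconvolution with unknown noise. Wang, Brown, Cai and Levine (2008) use moment matching to hide variance in a rough regression function.

[3] Obtaining exact moment identities from norm inequalities for polynomials is an idea from the theory of spherical designs (Bondarenko, Radchenko and Viazovska, 2013). See Ehler, Gröchenig and Karner (2025) for Marcinkiewicz–Zygmund inequalities along spherical curves, and Bos, Brudnyi and Levenberg (2001) for tangential Markov inequalities on exponential curves.

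## 2. Model and Regularity Conditions

We observe $n$ independent copies of $(y,x)$, where
$$y=x'\beta(u)+\varepsilon,\qquad x=(1,x_1,\dots,x_d)',\qquad \beta=(\beta_0,\dots,\beta_d)'.$$
Here $d\ge1$, the rank $u$ is uniform on $[0,1]$, and $x,u,\varepsilon$ are independent. The parameter of interest is $\sigma^2=E\varepsilon^2$. Fix $s\ge1$ and $L\ge2$.

*Condition A1* (Properties of $\beta$). For every $j$, $\|\beta_j\|_{C^s}\le L$ and $\beta_j'\ge1/L$.

*Condition A2* (Properties of $x$).

1. The regressors $x_1,\dots,x_d$ take values in $[0,1]$.
2. Their joint law dominates $c_0\,\mathrm{Leb}_I\otimes\nu$ for some $c_0>0$, some interval $I\subset[0,1]$ of positive length, and some probability measure $\nu$ on $[0,1]^{d-1}$.

*Condition A3* (Properties of $\varepsilon$). $E\varepsilon=0$ and $E|\varepsilon|^j\le L^jj!$ for all $j\ge1$.

Condition A1 is a quantitative form of HLP's condition C1. Together with A2(1), it makes $x'\beta(\tau)$ the conditional $\tau$-quantile of the latent outcome. The measure $\nu$ may be discrete, so only $x_1$ needs to vary continuously.

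**Example 1.** Let $d=1$ and $\beta_0=\alpha\beta_1$. Then $\mathrm{Var}(y|x)=\sigma^2+(\alpha+x_1)^2\,\mathrm{Var}\,\beta_1(u)$. The minimum of this parabola over $\mathbb R$ is $\sigma^2$, which can therefore be estimated at rate $n^{-1/2}$. In general the intercept is a nonlinear function of the slope, and that function has to be approximated.

## 3. Moment Estimator

Fix $\bar x=(1,0,\bar x_2,\dots,\bar x_d)'$ with $(\bar x_2,\dots,\bar x_d)$ in the support of $\nu$. For $d=1$ there is nothing to choose. Put
$$A=\bar x'\beta(u),\qquad B=\beta_1(u),\qquad S=A+\varepsilon,\qquad \mu_{jl}=E[S^jB^l].$$

As in Beran and Hall (1992), these moments are coefficients of polynomial regressions. For a polynomial $f$ in the regressors, let $\Lambda_{jl}(f)$ be the coefficient of $t^l$ in $f(\bar x+te_1)$, divided by $\binom{j+l}{l}$. The regression function of $y^m$ is the polynomial $f_m(x)=E(x'\beta(u)+\varepsilon)^m$, with $x$ held fixed, and $\mu_{jl}=\Lambda_{jl}(f_{j+l})$.

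Let $\hat f_m$ be the ridge regression of $y^m$ on all monomials of degree at most $m$. It minimizes the residual sum of squares plus the sum of squared coefficients. Set $\hat\mu_{jl}=\Lambda_{jl}(\hat f_{j+l})$.

**Lemma 1** (Moment Estimation). *Under A1–A3, $E(\hat\mu_{jl}-\mu_{jl})^2\le(Ck)^{4k+4}/n$ for all $k\ge1$, $j\le2$ and $l\le2k$.*

*Proof.* See Appendix A.1. □

Define the Hankel matrices $H_j=(\mu_{j,l+l'})_{0\le l,l'\le k}$, and let
$$\sigma_k^2=\min_{w,\pi}\frac{E\,(w(B)S-\pi(B))^2}{E\,w(B)^2}=\min_{v\ne0}\frac{v'(H_2-H_1H_0^{-1}H_1)v}{v'H_0v}.\tag{3.1}$$
The first minimum is over polynomials $w\ne0$ and $\pi$ of degree at most $k$. The second expression, a generalized eigenvalue, results from minimizing over $\pi$ first.

**Lemma 2** (Bias). *Under A1 and A3, $0\le\sigma_k^2-\sigma^2\le Ck^{-4s}$.*

*Proof.* See Appendix A.1. □

**Definition 1** (Moment Estimator). Let $k=\lfloor1/(8\rho_n)\rfloor$. Define $\hat\sigma^2$ by the last expression in (3.1), with $\hat\mu_{jl}$ in place of $\mu_{jl}$. Set $\hat\sigma^2=0$ if $\hat H_0$ is not positive definite.

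**Theorem 1** (Upper Bound). *Let $s\ge1$ and assume A2. There is a constant $C$, depending only on $s$, $L$, $\bar x$ and the law of $x$, such that*
$$\sup P\big(|\hat\sigma^2-\sigma^2|>C\rho_n^{4s}\big)\to0.$$
*The supremum is over all coefficient functions satisfying A1 and all error laws satisfying A3.*

*Proof.* See Appendix A.1. □

## 4. Lower Bounds

Call an exponent $\gamma$ *admissible* for $s$ if either $s\ge2$ and $\gamma=4s$, or $1\le s<2$ and $\gamma>4s$.

### 4.1. Markov Curves

Let $\mathcal P_k$ be the space of real polynomials $Q(a,t)$ of total degree at most $k$. For $g\in C^1[-1,1]$ write
$$Q_g(t)=Q(g(t),t),\qquad\|Q\|_g=\int_{-1}^1|Q_g(t)|\,dt.$$

**Definition 2** (Markov Curve). Let $M>0$ and $N\ge1$. The function $g$ is *$(k,M,N)$-Markov* if, for all $Q\in\mathcal P_k$,
$$\|\partial_aQ\|_g\le M\|Q\|_g\qquad\text{and}\qquad\int_{-1}^1|Q_g'(t)|\,dt\le N\|Q\|_g.\tag{4.1}$$

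In that case $\lambda g$ is $(k,M/\lambda,N)$-Markov for every $\lambda>0$. Also $\|\cdot\|_g$ is a norm on $\mathcal P_k$: if $\|Q\|_g=0$, then every $\partial_a^jQ$ vanishes on the graph of $g$, so $Q=0$.

**Lemma 3** (Exchanging Noise for Signal). *For every integer $r\ge1$ there is an $\eta>0$ with the following property. If $g$ is $(k,M,N)$-Markov and $\delta=\eta/M^2$, then there is a polynomial $v$ with $\|v^{(j)}\|_\infty\le N^j/M$ on $[-1,1]$ for $0\le j\le r$, such that*
$$\int_{-1}^1E\,P\big(g(t)+\sqrt\delta Z,\,t\big)\,dt=\int_{-1}^1P\big(g(t)+v(t),\,t\big)\,dt\qquad\text{for all }P\in\mathcal P_k.\tag{4.2}$$

*Proof.* See Appendix A.2. □

**Lemma 4** (Existence of Markov Curves). *Let $\gamma$ be admissible for $s$. There is a constant $C$ such that, for every $k\ge1$, some polynomial $g$ with $\|g\|_{C^s}\le C$ is $(k,Ck^{\gamma/2},Ck^{\gamma/(2s)})$-Markov.*

*Proof.* See Appendix A.2. □

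For $s\ge2$ the curve is the image of a spiral on the sphere. For $s<2$ we superimpose copies of a projected spiral at many scales.

### 4.2. The Minimax Rate

**Theorem 2** (Indistinguishable Models). *Assume A2(1) and let $\gamma$ be admissible for $s$. Fix a vector of polynomials $\bar\beta$ and numbers $\bar\sigma,\kappa>0$. For all large $n$ there are polynomials $h_0,h_1$ with $\|h_i\|_{C^s}\le\kappa$, and a number $\delta_n\in[c\rho_n^\gamma,C\rho_n^\gamma]$, such that the laws of the sample under*
$$\beta=\bar\beta+h_0e_0,\ \ \varepsilon\sim\mathcal N(0,\bar\sigma^2+\delta_n)\qquad\text{and}\qquad\beta=\bar\beta+h_1e_0,\ \ \varepsilon\sim\mathcal N(0,\bar\sigma^2)$$
*have total variation distance tending to zero.*

*Proof.* See Appendix A.2. □

**Corollary 1** (Minimax Lower Bound). *Assume A2(1) and let $\gamma$ be admissible for $s$. For some $c>0$,*
$$\liminf_{n\to\infty}\ \inf_{\tilde\sigma^2}\ \sup\,P\big(|\tilde\sigma^2-\sigma^2|\ge c\rho_n^\gamma\big)\ge\tfrac12 .$$
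*The infimum is over all estimators. The supremum is over normal errors with $\sigma^2\in[1,2]$ and over $\beta$ satisfying A1 with $\beta_1(u)=\dots=\beta_d(u)=u$. Hence, under A1–A3, the minimax rate is $\rho_n^{4s}$ for $s\ge2$, and the minimax exponent is $4s$ for every $s\ge1$.*

*Proof.* Apply Theorem 2 with $\bar\beta_j(u)=u$, $\bar\sigma=1$ and $\kappa=1/2$. Both models satisfy A1 and A3 for large $n$. No estimate lies at distance less than $\delta_n/2$ from both variances, so the two error probabilities sum to at least $1-o(1)$. The last sentence follows from Theorem 1. □

*Remark.* Adding the same independent variable to both errors cannot increase total variation. The lower bound therefore extends to finite normal mixtures with unknown component variances. Both bounds also apply to the variance of the latent outcome, $\mathrm{Var}(y)-\sigma^2$, because $\mathrm{Var}(y)$ can be estimated at rate $n^{-1/2}$.

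### 4.3. Rates at a Fixed Parameter

For $r\in\{1,2,\dots,\infty\}$, let $\Theta_r$ be the set of $(\beta,\sigma^2)\in C^r[0,1]^{d+1}\times(0,\infty)$ with $\beta_j'>0$ on $[0,1]$ for all $j$. It is an open subset of a complete metric space, so the complement of any meagre subset is dense.

**Theorem 3** (Generic Lower Bound). *Assume A2(1) and normal errors, and let $\tilde\sigma_n^2$ be any sequence of estimators.*

1. *For every $r$, the set of points of $\Theta_r$ at which $\tilde\sigma_n^2-\sigma^2=O_p(n^{-c})$ for some $c>0$ is meagre.*
2. *For $2\le r<\infty$ and any positive sequence $\epsilon_n=o(\rho_n^{4r})$, the set of points of $\Theta_r$ at which $\tilde\sigma_n^2-\sigma^2=O_p(\epsilon_n)$ is meagre.*

*Proof.* See Appendix A.2. □

The theorem applies in particular to maximum likelihood, with any choice of sieve.

## 5. Fisher Information

Let the errors be normal, so that $y$ has conditional density $f(y|x)=\int_0^1\phi_\sigma(y-x'\beta(u))\,du$. The scores for $\sigma^2$ and for a perturbation $p\in L^2[0,1]^{d+1}$ of $\beta$ are
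$$D_\sigma=\frac{\partial_{\sigma^2}f}{f},\qquad D_p=-\frac1f\int_0^1\phi_\sigma'(y-x'\beta(u))\,x'p(u)\,du.$$
The efficient information is $\mathcal I=\inf_pE(D_\sigma-D_p)^2$. Condition C5 of HLP asks that the derivative of the density in $\sigma$ stay a positive distance from its derivatives in $\beta$. We measure that distance in the norm of their information operator, so that C5 reads $\mathcal I>0$.

**Theorem 4** (Information for the Variance). *Assume A2 and normal errors, and let $(\beta,\sigma^2)\in\Theta_r$.*

1. *If $\mathcal I>0$, the curve $\beta([0,1])$ lies in the zero set of a nonzero entire function on $\mathbb C^{d+1}$. The points of $\Theta_r$ with this property form a meagre set.*
2. *If $\bar x'\beta(\cdot)$ and $\beta_1(\cdot)$ satisfy a nontrivial polynomial relation, then $\mathcal I>0$. This holds whenever $\beta$ is a vector of polynomials.*

*Proof.* See Appendix A.3. □

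The first part uses the smoothness of the range of the adjoint score operator, a device that Escanciano (2020) applies to other mixture models. By the second part, both models in the proof of Corollary 1 satisfy C5. Thus C5 yields no uniform polynomial rate. Ritov and Bickel (1990) found a similar gap between positive information and attainable rates in other semiparametric problems.

## 6. Conclusion

Under A1–A3 the quantile model makes the error variance estimable at rate $(\log\log n/\log n)^{4s}$, and assuming normal errors does not improve the exponent. Under normal errors the condition behind HLP's polynomial rate holds on a dense but meagre set, and the polynomial rate itself fails generically.

Two questions remain open. For $1\le s<2$ our bounds differ by a factor $\rho_n^{o(1)}$. Our results also require bounded regressors, as in HLP's wage application, and do not cover the lognormal regressors of their simulations.

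## Appendix A. Proofs of Lemmas and Theorems

We use three classical facts.

- A trigonometric polynomial $h$ of degree $D$ satisfies $\int|h'|\le D\int|h|$ (Bernstein's inequality), $\|h\|_\infty\le\frac{2D+1}{2\pi}\int|h|$, and $|h(\xi)|\le e^{D|\mathrm{Im}\,\xi|}\|h\|_\infty$. The integrals are over one period.
- An algebraic polynomial $h$ of degree $D$ satisfies $\|h'\|_\infty\le D^2\|h\|_\infty$ on $[-1,1]$ (Markov's inequality).
- For $0<\alpha<1$, the Hölder constant of order $\alpha$ of a function $h$ is at most $2\|h\|_\infty^{1-\alpha}\|h'\|_\infty^\alpha$ (interpolation).

### A.1. Lemmas and Theorems in Section 3

**Proof of Lemma 1.** Let $j,l\ge0$ be arbitrary and put $m=j+l$. We first find a function $\omega_{jl}$ such that
$$E[\omega_{jl}(x)f(x)]=\Lambda_{jl}(f)\ \text{ whenever }\deg f\le m,\qquad\|\omega_{jl}\|_\infty\le C_jC^m.\tag{A.1}$$

The orthonormal Legendre polynomial of degree $i$ on $I$ has coefficients and supremum at most $C^{i+1}$. Expanding in these polynomials, the coefficient of $x_1^l$ in $f$ equals $\int_Ir_1f\,dx_1$ for a polynomial $r_1(x_1)$ bounded by $C^{m+1}$. That coefficient is a polynomial of degree at most $j$ in the other regressors.

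A polynomial that vanishes $\nu$-almost everywhere vanishes on the support of $\nu$. Evaluation at $(\bar x_2,\dots,\bar x_d)$ is therefore a well-defined functional on polynomials of degree at most $j$, viewed in $L^2(\nu)$. Let the polynomial $r_2$ represent it. Take $\omega_{jl}$ to be $r_1r_2$ times the density of $\mathrm{Leb}_I\otimes\nu$ with respect to the law of the regressors. This density is at most $1/c_0$, so (A.1) holds.

Let $\mathbf X$ be the sample matrix of monomials of degree at most $m$. It has at most $(m+1)^d$ columns, and its entries lie in $[0,1]$. Let $b$ be the coefficient vector of $f_m$, and let the vector $\lambda$ represent $\Lambda_{jl}$. Then $\hat\mu_{jl}=\sum_i\hat\alpha_iy_i^m$, where $\hat\alpha=\mathbf X(\mathbf X'\mathbf X+\mathrm{Id})^{-1}\lambda$ is the minimizer of
$$R(\alpha)=|\alpha|^2+|\mathbf X'\alpha-\lambda|^2.$$
Compare $\hat\alpha$ with the vector whose $i$th entry is $\omega_{jl}/n$ evaluated at observation $i$. By (A.1),
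$$ER(\hat\alpha)\le\big(1+(m+1)^d\big)\|\omega_{jl}\|_\infty^2/n.$$

Given the regressors, $\hat\mu_{jl}$ has bias $(\mathbf X'\hat\alpha-\lambda)'b$ and variance at most $|\hat\alpha|^2\sup_xE[y^{2m}|x]$. Both $|b|^2$ and this supremum are at most $E((d+1)L+|\varepsilon|)^{2m}\le(C(m+1))^{2m}$. The mean squared error is thus at most $(C(m+1))^{2m}ER(\hat\alpha)$. Taking $j\le2$ and $m\le2k+2$ gives the result. □

**Proof of Lemma 2.** Since $\varepsilon$ is centred and independent of $u$,
$$\sigma_k^2-\sigma^2=\min_{w,\pi}\frac{E(w(B)A-\pi(B))^2}{Ew(B)^2}\ge0.$$
This is at most $EA^2\le C$, so we may assume that $k$ is large.

Let $\tau=(B-\beta_1(0))/(\beta_1(1)-\beta_1(0))$. By A1, $\tau$ has a density between $c$ and $C$ on $[0,1]$, and $A$ is a function of $\tau$ with $C^s$ norm at most $C$. Its Taylor polynomial $T$ at zero, of degree $\lfloor s\rfloor$, satisfies $|A-T(\tau)|\le C\tau^s$.

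Put $r=\lceil s\rceil+1$ and $N=\lfloor k/r\rfloor$. Writing $\tau=\sin^2\theta$, take
$$w=\Big(\frac{\sin N\theta}{N\sin\theta}\Big)^{2r},\qquad\pi=wT.$$
The function $w$ is a polynomial in $\tau$ of degree $r(N-1)$, so $w$ and $\pi$ have degree at most $k$. We have $w\ge(2/\pi)^{2r}$ for $\tau\le N^{-2}$, and $0\le w\le\min\{1,(N^2\tau)^{-r}\}$ on $[0,1]$. Hence $Ew^2\ge cN^{-2}$ and $E[w^2\tau^{2s}]\le CN^{-4s-2}$. The ratio is at most $CN^{-4s}$. □

**Proof of Theorem 1.** For our choice of $k$, we have $C^k=n^{o(1)}$ and $(Ck)^{4k+4}=n^{1/2+o(1)}$. By Lemma 1 and Chebyshev's inequality, all $3(2k+1)$ moment estimates are within $n^{-1/5}$ of their targets with probability tending to one, uniformly.

The density of $B$ is at least $1/L$ on a subinterval of $[-L,L]$ of length at least $1/L$. Expanding in Legendre polynomials on that interval shows that the coefficient vector of $w$ has squared norm at most $C^kEw(B)^2$. Thus $\|H_0^{-1}\|\le C^k$. Also $\|H_j\|\le C^k$ for $j\le2$.

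On the event above, for large $n$, $\hat H_0$ is therefore positive definite and $\|\hat H_0^{-1}-H_0^{-1}\|\le C^kn^{-1/5}$. The last quotient in (3.1) then changes by at most $C^kn^{-1/5}$, uniformly in $v$. So $|\hat\sigma^2-\sigma_k^2|\le n^{-1/6}$, and Lemma 2 completes the proof. □

### A.2. Lemmas and Theorems in Section 4

**Proof of Lemma 3.** Write $|v|_*=\max_{j\le r}N^{-j}\|v^{(j)}\|_\infty$ and $\ell_v(Q)=\int_{-1}^1vQ_g$. Linear functionals on $\mathcal P_k$ carry the norm dual to $\|\cdot\|_g$.

*Step 1: smooth representers.* We claim that there are a constant $C_0=C_0(r)$ and a finite-dimensional space $\mathcal V$ of polynomials with the following property. Every functional $\ell$ equals $\ell_v$ for some $v\in\mathcal V$ with $|v|_*\le C_0\|\ell\|$.

Let $\|Q\|_g=1$ and $f=Q_g1_{[-1,1]}$. By (4.1), $|Q_g(\pm1)|\le\frac12+N$, so $f$ has total variation at most $4N$. Take a fixed smooth even probability density supported on $[-1,1]$, and let $K$ be its rescaling to $[-1/(8N),1/(8N)]$. Then $\|f-K*f\|_1\le1/2$. Hence $v=3K*\mathrm{sgn}f$ satisfies $\ell_v(Q)\ge3/2$ and $|v|_*\le C(r)$. Approximating $v$ in $C^r[-1,1]$ gives a polynomial with $\ell_v(Q)>1$ and $|v|_*\le C_0$.

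By compactness, finitely many such polynomials serve the whole unit sphere of $\mathcal P_k$. The convex hull of their functionals has support function at least $\|\cdot\|_g$, so it contains the dual unit ball. Their span is the required space $\mathcal V$.

*Step 2: iteration.* Expand both sides of (4.2) in the first argument and put $Q=\partial_aP$. It suffices to solve $\ell_v+R_v=G$ on $\mathcal P_k$, where
$$R_v(Q)=\sum_{j\ge2}\frac1{j!}\int v^j(\partial_a^{j-1}Q)_g,\qquad G(Q)=\sum_{j\ge1}\frac{\delta^j}{2^jj!}\int(\partial_a^{2j-1}Q)_g.$$
By (4.1), $\|G\|\le(e^{\eta/2}-1)/M\le\eta/M$ for $\eta\le1$. If $\|v\|_\infty,\|\tilde v\|_\infty\le\xi/M$, the same inequality gives
$$\|R_v-R_{\tilde v}\|\le(e^\xi-1)\|v-\tilde v\|_\infty.$$
Put $\xi=2C_0\eta$, and choose $\eta\le1$ so small that $\xi\le1$ and $C_0(e^\xi-1)\le1/2$.

Start from $v_0=0$. Obtain $v_{i+1}$ by adding to $v_i$ a representer, from Step 1, of the residual $G_i=G-\ell_{v_i}-R_{v_i}$. Then $G_{i+1}=R_{v_i}-R_{v_{i+1}}$. By induction, $\|G_i\|\le2^{-i}\eta/M$ and $|v_i|_*\le\xi/M$. The sequence $v_i$ converges in $\mathcal V$, and its limit is the required polynomial. □

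Both cases of Lemma 4 use the polynomial $\psi$ of degree $m+1$ defined by
$$\psi(\cos\theta)=\sin\theta\,\sin m\theta .$$

**Proof of Lemma 4 for $s\ge2$.** Let $D=2k+1$, $m=13D$ and $g=\psi^2$. We show that $\|g\|_{C^s}\le Ck^{2s-2}$ and that $g$ is $(k,Ck^2,Ck^2)$-Markov. Then $k^{2-2s}g$ has the required properties.

*Step 1: smoothness.* We have $2g=(1-t^2)(1-T)$, where $T$ is the Chebyshev polynomial of degree $2m$. From $(1-t^2)T''=tT'-4m^2T$ and $|T'|\le4m^2$ we get $\|g\|_{C^2}\le Cm^2$. Markov's inequality gives $\|g^{(j)}\|_\infty\le C_jm^{2j-2}$ for $j\ge2$. Interpolation gives the bound on $\|g\|_{C^s}$.

*Step 2: from the curve to the sphere.* For a trigonometric polynomial $f(\theta,\varphi)$, let $\langle f\rangle$ be the mean of $|f|$ over the torus, and let $\langle f\rangle_m$ be the mean of $|f(\theta,m\theta)|$ over $\theta$. The latter equals the mean over $\varphi$ of the Riemann sum
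$$\frac1m\sum_{l=0}^{m-1}\Big|f\Big(\frac{\varphi+2\pi l}{m},\varphi\Big)\Big|.$$
If $f$ has degree at most $D$ in $\theta$, Bernstein's inequality therefore gives
$$|\langle f\rangle_m-\langle f\rangle|\le\frac{2\pi}m\langle\partial_\theta f\rangle\le\tfrac12\langle f\rangle.\tag{A.2}$$

Parametrize the unit sphere $\mathbb S$ by $p=(\sin\theta\cos\varphi,\sin\theta\sin\varphi,\cos\theta)$. For $Q\in\mathcal P_k$ put
$$F(p)=Q(p_2^2,p_3),\qquad F_1(p)=(\partial_aQ)(p_2^2,p_3).$$
These polynomials have degree at most $2k$. On the spiral $\varphi=m\theta$, $F$ equals $Q_g(\cos\theta)$, so $\|Q\|_g=\pi\langle F\sin\theta\rangle_m$. By (A.2), up to absolute constants,
$$\|Q\|_g\asymp\int_{\mathbb S}|F|,\qquad\|\partial_aQ\|_g\asymp\int_{\mathbb S}|F_1|.\tag{A.3}$$

*Step 3: inequalities on the sphere.* The spherical gradient satisfies $|\nabla F|\le\sum_{i<j}|p_i\partial_jF-p_j\partial_iF|$. Each term is an angular derivative along a family of parallel circles. Bernstein's inequality on those circles gives the first of the following bounds, and the second is immediate:
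$$\int_{\mathbb S}|\nabla F|\le6k\int_{\mathbb S}|F|,\qquad|\partial_\varphi F|\le|\sin\theta|\,|\nabla F|.\tag{A.4}$$

Let $\epsilon=1/(8D+4)$. Each of the sets $\{|\sin\theta|\le\epsilon\}$ and $\{|\cos\theta|\le\epsilon\}$ occupies a fraction at most $\epsilon$ of the circle. Each therefore carries at most a quarter of the $L^1$ norm of any trigonometric polynomial of degree at most $D$.

Applied to $F$ and the first set, this gives $\langle F\rangle\le Ck\langle F\sin\theta\rangle$. Applied to the second set, with a factor $\sin\theta$, it shows that the band $\{|p_3|\le\epsilon\}$ carries at most a quarter of the $L^1(\mathbb S)$ norm of any polynomial of degree at most $2k$. By rotation, the same holds for the bands $\{|p_1|\le\epsilon\}$ and $\{|p_2|\le\epsilon\}$.

*Step 4: the Markov inequalities.* By (A.2), Bernstein's inequality and Step 3,
$$\int|Q_g'|=\pi\langle\partial_\theta F+m\partial_\varphi F\rangle_m\le C\big(k\langle F\rangle+m\langle\partial_\varphi F\rangle\big)\le Ck^2\int_{\mathbb S}|F|.$$
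Next, $\partial_\varphi F=2p_1p_2F_1$ and $\sin^2\theta=p_1^2+p_2^2$. Wherever $|p_1|,|p_2|>\epsilon$, (A.4) thus gives $|\nabla F|\ge\epsilon|F_1|$. This region carries at least half of the norm of $F_1$, so
$$\int_{\mathbb S}|F_1|\le\frac2\epsilon\int_{\mathbb S}|\nabla F|\le Ck^2\int_{\mathbb S}|F|.$$
By (A.3), these are the two inequalities in (4.1). □

**Proof of Lemma 4 for $1\le s<2$.** Choose $\alpha\in(s,2)$ with $4\alpha<\gamma$. Let $m$ be a large even integer that does not depend on $k$, and put $w=m^{-2\alpha}\in(m^{-4},m^{-2})$.

Divide $[-1,1]$ into $m^{2i}$ equal intervals, the *cells of level $i$*. Let $\psi_i$ be the function that equals $\psi$ on each such cell, after the increasing affine change of variable from the cell to $[-1,1]$. Since $\psi(\pm1)=0$ and $\psi'(\pm1)=-2m$, each $\psi_i$ has a Lipschitz derivative. Define
$$g=\sum_{i\ge0}w^i\psi_i.$$
The derivative of the $i$th term is at most $C(m)m^{-2i(\alpha-1)}$ in absolute value and has Lipschitz constant at most $C(m)m^{2i(2-\alpha)}$. Splitting the series where $m^{-2i}$ passes $|t-t'|$ gives $|g'(t)-g'(t')|\le C(m,\alpha)|t-t'|^{\alpha-1}$. So $g\in C^\alpha$.

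For the midpoint $c$ of a cell of level one, define a map of $\mathbb C^2$ by
$$\Phi_c(a,\tau)=(\psi(t)+wa,\ t),\qquad t=c+\tau/m^2.$$
The graph $\Gamma=\{(g(t),t):|t|\le1\}$ satisfies $\Gamma=\bigcup_c\Phi_c(\Gamma)$. Each cell $J$ of level $i$ corresponds to a composition $\Phi_J$ of $i$ such maps, which sends $\Gamma$ onto the part of $\Gamma$ over $J$.

For a nonzero polynomial $F$ and a set $K\subset\mathbb C^2$, write $[F]_K=\sup_K\log|F|$. In Steps 1 to 3, constants are absolute.

*Step 1: complex neighbourhoods of the disc.* Let
$$W(a,t)=|a|^2+|t|^2+|1-a^2-t^2|,\qquad\Omega_r=\{W\le\cosh2r\}\subset\mathbb C^2.$$
Then $\Omega_0$ is the real unit disc, and both coordinates have modulus less than $2$ on $\Omega_1$.

A point with $W=\cosh2r$ lifts to $p=(\sqrt{1-a^2-t^2},a,t)$, which satisfies $\sum p_j^2=1$ and $\sum|p_j|^2=\cosh2r$. Hence $p=e\cos(ir)+\tilde e\sin(ir)$ for some orthonormal $e,\tilde e\in\mathbb R^3$. The last two coordinates of $\xi\mapsto e\cos\xi+\tilde e\sin\xi$ define a complex curve through the point, along which $W=\cosh(2\,\mathrm{Im}\,\xi)$. On this curve $F$ is a trigonometric polynomial of degree at most $\deg F$. The three-lines theorem and the growth bound for trigonometric polynomials give, for $0\le r\le1$,
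$$[F]_{\Omega_r}\le(1-r)[F]_{\Omega_0}+r[F]_{\Omega_1},\qquad[F]_{\Omega_1}\le[F]_{\Omega_0}+\deg F.\tag{A.5}$$

*Step 2: nesting.* Let $(a,\tau)\in\Omega_1$ and write $c+\tau/m^2=t=\cos\theta$, with $\theta=\xi+i\eta$. The point $t$ is within $2/m^2$ of $[-1,1]$. Since $|t-1|+|t+1|=2\cosh\eta$, it follows that $|\eta|\le2/m$. Also $|\sin\xi\sinh\eta|=|\mathrm{Im}\,t|\le2/m^2$.

As $|\sin\theta|^2=\sin^2\xi+\sinh^2\eta$, we obtain $\eta^2|\sin\theta|^2\le C/m^4$. Therefore
$$W(\psi(t),t)=\cosh2\eta+|\sin\theta|^2(\cosh2m\eta-1)\le1+C/m^2.$$
Adding $wa$ to the first coordinate changes $W$ by $O(m^{-2})$. So there is a $C_1\ge1$ such that, for large $m$,
$$\Phi_c(\Omega_1)\subset U:=\Omega_{C_1/m}\subset\Omega_{1/2}.\tag{A.6}$$
Since $|g-\psi|\le2w$, we have $\Gamma\subset\Omega_1$. By (A.6), $\Gamma\subset U$.

*Step 3: passing between scales.* Let $A=[F]_{\Omega_1}$ and $B=\max_c[F\circ\Phi_c]_U$, so that $B\le A$. Fix a real $\varphi$ and put $z(\theta)=(\sin\theta\sin\varphi,\cos\theta)$. Since $W(z(\theta))=\cosh(2\,\mathrm{Im}\,\theta)$, we have $\log|F\circ z|\le A$ on the strip $|\mathrm{Im}\,\theta|\le1$. Define
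$$V(\theta)=\frac2m\log\Big(m^6\Big|\sin\frac{m\theta-\varphi}2\Big|\Big).$$

Where $V\le0$, both $\mathrm{Im}\,\theta$ and $\sin m\theta-\sin\varphi$ are $O(m^{-6})$. At such points $z(\theta)=\Phi_c(a,\tau)$ for some $c$, with $a=O(m^{-6}/w)=O(m^{-2})$ and with $\tau$ within $O(m^{-4})$ of $[-1,1]$. Thus $W(a,\tau)\le1+O(m^{-4})$, and $(a,\tau)\in U$ for large $m$. So $\log|F\circ z|\le B$ wherever $V\le0$.

The function $V$ is $2\pi$-periodic, harmonic where it is positive, and at least $1$ on the edges of the strip. The maximum principle gives $\log|F\circ z|\le B+(A-B)\max(V,0)$ on the strip. On the real axis $V\le12\log m/m$, and the points $z(\theta)$ cover $\Omega_0$ as $\theta$ and $\varphi$ range over the reals. Combining this with (A.5) yields
$$[F]_U\le(1-\chi)\max_c[F\circ\Phi_c]_U+\chi[F]_{\Omega_1},\qquad\chi=\frac{12\log m+C_1}m.\tag{A.7}$$

*Step 4: passing to the graph.* Put $\vartheta=\chi/(1-\chi)$, and take $m$ so large that $0<\vartheta\le1/2$. Let $b_{-1}=[F]_{\Omega_1}$, and for $i\ge0$ let $b_i$ be the maximum of $[F\circ\Phi_J]_U$ over cells $J$ of level $i$. By (A.6), $[F\circ\Phi_J]_{\Omega_1}\le b_{i-1}$ for these cells, so $b_i$ is nonincreasing. Applying (A.7) to each $F\circ\Phi_J$ gives
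$$b_i-b_{i+1}\le\vartheta(b_{i-1}-b_i),\qquad i\ge0.$$

The sets $\Phi_J(U)$ of level $i$ cover $\Gamma$, and each of them meets $\Gamma$. Their diameters tend to zero uniformly. Indeed, after $i$ maps the spread of the second coordinate is at most $4m^{-2i}$, and the spread $\Delta_i$ of the first satisfies $\Delta_i\le C(m)m^{-2i}+w\Delta_{i-1}$. Hence $b_i\to[F]_\Gamma$. Summing over $i$ gives
$$[F]_U\le(1-\vartheta)[F]_\Gamma+\vartheta[F]_{\Omega_1}.\tag{A.8}$$
The differences $b_i-b_{i+1}$ decay geometrically, so $[F]_\Gamma$ is finite.

*Step 5: the Markov inequalities.* Constants may now depend on $m$ and $\alpha$. Let $Q\in\mathcal P_k$ be normalized by $\sup_\Gamma|Q|=1$. Let $A_i$ be the maximum of $[Q\circ\Phi_J]_{\Omega_1}$ over cells of level $i$. By (A.5) and (A.8), $A_0\le k+\vartheta A_0$, so $A_0\le2k$. By (A.6) and (A.8), $A_{i+1}\le\vartheta A_i$.

Take the least $i$ with $2k\vartheta^i\le1$, so that $A_i\le1$. The number $q=m^{2i}$ of cells at this level satisfies
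$$q\le m^2(2k)^{2\log m/\log(1/\vartheta)}.\tag{A.9}$$

For such a cell let $S_J=\sup_J|Q_g|$. By (A.6) and (A.8), $|Q\circ\Phi_J\circ\Phi_c|\le3S_J^{1-\vartheta}$ on $\Omega_1$ for every $c$. The set $\Omega_1$ contains a fixed neighbourhood of $\Gamma$. Cauchy's estimates and the chain rule therefore give, on $J$,
$$|Q_g'|\le C_2\,q\,S_J^{1-\vartheta},\qquad|(\partial_aQ)_g|\le C_2\,q^\alpha S_J^{1-\vartheta},\tag{A.10}$$
with $C_2\ge1$.

Put $\Sigma=\sum_JS_J$. Since $\Sigma\ge1$, Hölder's inequality gives $\sum_JS_J^{1-\vartheta}\le q^\vartheta\Sigma$. For $0<h\le1$, average $|Q_g|$ over a subinterval of $J$ of length $h/q$ that contains a maximum point. This shows
$$S_J\le\frac qh\int_J|Q_g|+\frac hq\sup_J|Q_g'|.$$
Summing over $J$ gives $\Sigma\le(q/h)\|Q\|_g+C_2hq^\vartheta\Sigma$. With $h=1/(2C_2q^\vartheta)$ we obtain $\Sigma\le4C_2q^{1+\vartheta}\|Q\|_g$. Integrating (A.10) now yields
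$$\int|Q_g'|\le Cq^{1+2\vartheta}\|Q\|_g,\qquad\|\partial_aQ\|_g\le Cq^{\alpha+2\vartheta}\|Q\|_g.$$

As $m\to\infty$, $\vartheta$ tends to $0$ and the exponent in (A.9) tends to $2$. Since $2\alpha<\gamma/2$ and $2<\gamma/(2s)$, a large fixed $m$ makes $g$ a $(k,Ck^{\gamma/2},Ck^{\gamma/(2s)})$-Markov function for every $k$.

Finally, $g\in C^\alpha$ with $\alpha>s$, so $g$ is a limit of polynomials in $C^s$. For fixed $k$, both sides of each inequality in (4.1) are continuous in $(g,Q)\in C^1\times\mathcal P_k$, and $\|\cdot\|_g$ is a norm. A close enough polynomial approximation therefore satisfies (4.1) with doubled constants. □

**Proof of Theorem 2.** Let $K=\lceil3/\rho_n\rceil$ and $k=K\max(1,\deg\bar\beta)$. Let $g$ be the polynomial of Lemma 4 multiplied by a constant $\lambda>0$. It is $(k,M,N)$-Markov with $M=Ck^{\gamma/2}/\lambda$ and $N=Ck^{\gamma/(2s)}$.

Apply Lemma 3 with $r=\lceil s\rceil$. By interpolation, $\|v\|_{C^s}\le2N^s/M\le C\lambda$. Set
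$$h_0(u)=g(2u-1),\qquad h_1(u)=(g+v)(2u-1),\qquad\delta_n=\eta/M^2.$$
For a small fixed $\lambda$ we have $\|h_i\|_{C^s}\le\kappa$ and $\delta_n\asymp\rho_n^\gamma$.

Fix $x$ and let
$$V_0=\frac{x'\bar\beta(u)+h_0(u)+\sqrt{\delta_n}Z}{\bar\sigma},\qquad V_1=\frac{x'\bar\beta(u)+h_1(u)}{\bar\sigma}.$$
In model $i$, $y/\bar\sigma$ is distributed as $V_i$ plus an independent standard normal variable. For $j\le K$ the polynomial $(a+x'\bar\beta(\frac{t+1}2))^j$ belongs to $\mathcal P_k$. So (4.2) gives $EV_0^j=EV_1^j$ for all $j\le K$.

We finish with the standard Hermite comparison (see Wu and Yang, 2020). We have $(E|V_i|^j)^{1/j}\le C(1+\sqrt{j\delta_n})$ and $\delta_n\le C/K$. Since $j!\ge(j/e)^j$, this gives $E|V_i|^j/\sqrt{j!}\le(C/\sqrt K)^j$ for $j>K$. Moreover,
$$\phi_1(y-z)=\phi_1(y)\sum_{j\ge0}\mathrm{He}_j(y)\frac{z^j}{j!},\qquad\int|\mathrm{He}_j|\,\phi_1\le\sqrt{j!}.$$
The $L^1$ distance between the two conditional densities is thus at most $2\sum_{j>K}(C/\sqrt K)^j=n^{-3/2+o(1)}$, uniformly in $x$. The total variation distance between the laws of the sample is at most $n$ times this. □

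**Proof of Theorem 3.** For part (1) take $\epsilon_n=\exp(-\sqrt{\log n})$, so that every polynomial rate is $O(\epsilon_n)$. In both parts, the set in question lies in the union over $j\ge1$ of
$$\mathcal F_j=\big\{(\beta,\sigma^2)\in\Theta_r:\ P(|\tilde\sigma_n^2-\sigma^2|\le j\epsilon_n)\ge\tfrac23\ \text{ for all }n\ge j\big\}.$$
For fixed $n$ the law of the sample is continuous in total variation. The displayed probability is therefore upper semicontinuous, and $\mathcal F_j$ is closed.

Suppose that $\mathcal F_j$ has an interior point. Polynomials are dense, so it has one, $(\bar\beta,\bar\sigma^2)$, with $\bar\beta$ polynomial. There is then an integer $s\ge2$ such that $\mathcal F_j$ contains all polynomial perturbations of this point that are small in $C^s\times\mathbb R$. We may take $s=r$ when $2\le r<\infty$.

With $\kappa$ small, both models of Theorem 2 then lie in $\mathcal F_j$ for large $n$, and $\delta_n>2j\epsilon_n$. The two corresponding events in the definition of $\mathcal F_j$ are disjoint. So the total variation distance between the models is at least $1/3$, which contradicts Theorem 2. Hence each $\mathcal F_j$ is nowhere dense. □

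### A.3. The Theorem in Section 5

**Proof of Theorem 4.** For a function $\chi(y,x)$ with $E\chi^2<\infty$, define
$$\Psi_\chi(b)=E_x\int\chi(y,x)\,\phi_\sigma(y-x'b)\,dy,\qquad b\in\mathbb C^{d+1}.$$
We have $f(y|x)\ge c\,e^{-y^2/(2\sigma^2)-C|y|}$. For $b$ in a compact set, $|\phi_\sigma(y-x'b)|\le Ce^{-y^2/(2\sigma^2)+C|y|}$. By the Cauchy–Schwarz inequality, the integrand has an integrable majorant on compact sets of $b$. So $\Psi_\chi$ is entire and may be differentiated under the integral. Write $\partial_0$ for the derivative in $b_0$. Using $\partial_{\sigma^2}\phi_\sigma=\frac12\phi_\sigma''$, we get
$$E[\chi D_p]=\int_0^1\nabla\Psi_\chi(\beta(u))'p(u)\,du,\qquad E[\chi D_\sigma]=\frac12\int_0^1\partial_0^2\Psi_\chi(\beta(u))\,du.\tag{A.11}$$

*Part (1).* Let $\chi$ be the residual from projecting $D_\sigma$ on the closure of $\{D_p\}$. Then $E[\chi D_p]=0$ for all $p$, and $E[\chi D_\sigma]=\mathcal I>0$. By (A.11), $\partial_0\Psi_\chi$ vanishes on the curve but is not identically zero.

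It remains to prove meagreness. For positive integers $R$ and $j$, let $\mathcal G_{R,j}$ be the set of points of $\Theta_r$ such that $\sup|\beta|\le R$ and $F\circ\beta=0$ for some function $F$ with the following properties: it is holomorphic and bounded by $j$ on $\{|b|<2R\}$, and $\max_{|b|\le R}|F|\ge1$. These sets cover the set in question, and they are closed by Montel's theorem.

Suppose that $\mathcal G_{R,j}$ has an interior point. We may assume that its coefficient function $\bar\beta$ is polynomial. Perturb it to $\bar\beta+\sum_l\epsilon_l\zeta_l\xi_l$, where:

- the $\zeta_l$ are smooth functions with disjoint supports in $[0,1]$, each equal to one on some interval;
- the $\xi_l$ run through a countable dense set of real unit vectors, taking each value infinitely often;
- the numbers $\epsilon_l\in(0,1)$ tend to zero so fast that the series converges in $C^\infty$ and the perturbed point stays in $\mathcal G_{R,j}$.

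Let $F$ be the function attached to the perturbed point. The analytic function $u\mapsto F(\bar\beta(u)+\epsilon_l\xi_l)$ vanishes on an interval, and hence at $u=0$. So the zeros of $F$ accumulate at $\bar\beta(0)$ along a dense set of real lines, and $F$ vanishes along each of them. It follows that $F$ vanishes on a real neighbourhood of $\bar\beta(0)$, and therefore identically. This contradicts $\max_{|b|\le R}|F|\ge1$.

*Part (2).* Let $P(a,t)$ be a nonzero real polynomial of least degree with $P(\bar x'\beta(u),\beta_1(u))=0$ for all $u$. Since $\beta_1$ is not constant, $\partial_aP\ne0$. By minimality, $\partial_aP$ does not vanish along the whole curve.

Take $\omega_{jl}$ from (A.1). The choice $\chi=\omega_{jl}(x)\,\sigma^{j+l}\,\mathrm{He}_{j+l}(y/\sigma)$ gives
$$\Psi_\chi(b)=E[\omega_{jl}(x)(x'b)^{j+l}]=(\bar x'b)^jb_1^l.$$
By linearity, some square-integrable $\chi$ has $\Psi_\chi(b)=P(\bar x'b,b_1)^2$. The gradient of this function vanishes on the curve. By (A.11), $E[\chi D_p]=0$ for all $p$, whereas
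$$E[\chi D_\sigma]=\int_0^1\big(\partial_aP(\bar x'\beta(u),\beta_1(u))\big)^2du>0.$$
Hence $\mathcal I\ge(E[\chi D_\sigma])^2/E\chi^2>0$.

Finally, let $\beta$ be a vector of polynomials. The map $P\mapsto P(\bar x'\beta,\beta_1)$ sends $\mathcal P_k$, whose dimension is of order $k^2$, into a space of dimension $O(k)$. For large $k$ it has a nonzero kernel, which supplies the relation. □
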